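# How Far Is Almost Fair from Fair? Four Exponents for Linear Parity Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for learning under fairness constraints, such as those for Narasimhan's COCO algorithm, assume a bound on the optimal Lagrange multipliers. We determine how large this bound must be when the distribution is unknown. We consider randomized classifiers that observe the group, fixed positive group and class proportions, and criteria that equalize irredundant linear statistics of the overall and class-conditional prediction rates.

Every such criterion has an explicit exponent $\alpha\in\{1,\frac12,\frac13,0\}$, and all four values occur. A classifier with disparity $\epsilon$ can be made exactly fair by moving its confusion matrices by $O(\epsilon^\alpha)$, and this is tight in the worst case. For convex Lipschitz losses and small tolerance $\epsilon$, the worst-case multipliers have order $\epsilon^{\alpha-1}$. The best fair post-processing of a class probability model with small error $\rho$ has worst-case regret of order $\rho(\epsilon+\rho)^{\alpha-1}$.

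With $n\ge3$ classes, equal opportunity on all classes has exponent $\frac12$ and equalized odds has exponent $0$. The largest number of statistics in a criterion with positive exponent is $n-1$ plus the Radon–Hurwitz number of $n-1$.

## 1 Introduction

Narasimhan's COCO algorithm [8] minimizes a convex function of the group confusion matrices under convex constraints. It searches for Lagrange multipliers in a box $[0,B]^K$, where $K$ is the number of constraints. Its guarantee requires $B$ to be at least twice the largest optimal multiplier [8, Theorem 1]. The same parameter amplifies the error of the class probability model $\hat\eta$, through a term proportional to $(1+KB)\,\mathbb E\|\hat\eta-\eta\|_1$ [8, Theorem 7].

The optimal multipliers depend on the unknown distribution. If constraints are imposed with tolerance $\epsilon$ and constant classifiers satisfy them exactly, Slater's condition shows that $B=O(1/\epsilon)$ is safe. We ask which fairness criteria allow a smaller value, and how much smaller it can be.

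Multipliers measure what is gained by relaxing a constraint, so the question is geometric: *how far can an almost fair classifier be from every exactly fair one?*

**Contributions.** We answer this for the linear parity criteria defined in Section 2. Throughout, classifiers may randomize and observe the group, and the group and class proportions are fixed.

- The worst-case distance has order $\epsilon^\alpha$, where $\alpha\in\{1,\frac12,\frac13,0\}$ is given by a linear-algebraic test (Theorems 1 and 2). Some criteria have exponent $\frac12$ with two groups and $\frac13$ with three. Further groups never lower the exponent again.
- We find the largest number of statistics that a criterion with $\alpha>0$ can equalize. It is $n+O(\log n)$, and exactly $n$ when the number of classes $n$ is even (Theorem 3).
- We obtain matching upper and lower bounds on the multipliers and on the regret of fair post-processing (Theorems 4 and 5). For multiclass equal opportunity, the factor $1/\epsilon$ improves to $1/\sqrt\epsilon$ and no further.

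**Related work.** A bound on the multipliers is also an input to the methods of Agarwal et al. [2], Yang et al. [13] and, recently, Zhang et al. [14]. The closest general sensitivity result is due to Xian and Zhao [12, Theorem 3.1]. It covers the standard multiclass criteria, including for classifiers that do not observe the group, and its excess risk carries the factor $1/\epsilon$. They also point out that small tolerances can magnify model error. We find the exact order of this effect for each criterion when the group is observed.

Important cases with exponent $1$ are known. Linear bounds appear for binary equalized odds in Woodworth et al. [10], and for multiclass demographic parity in Xian et al. [11]. Agarwal et al. [3] prove related robustness results under distribution shift. Blum et al. [4] find linear, square-root and constant losses for binary fair learning under malicious noise. Their nonlinear lower bounds use groups whose size shrinks with the noise rate, whereas our proportions stay fixed.

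We use the derived predictors of Hardt et al. [6], in the multiclass form of Putzel and Lee [9]. Mixing with constant classifiers, the last step of our repair, is the device used in [4]. Our notion of skill is the equitable skill score of Gandin and Murphy [5]. For any one distribution on a finite space, Hoffman's theorem [7] gives a linear error bound with a distribution-dependent constant. Our bounds are uniform over distributions.

## 2 Problem Setting

There are $n\ge2$ classes and $M\ge2$ groups. Fix positive proportions $\pi_a=P(A=a)$ and $q^a_i=P(Y=i\mid A=a)$. Let $\mathcal D$ contain all distributions of $(X,A,Y)$ with these proportions, on any instance space $\mathcal X$. Write $\eta_i(x,a)=P(Y=i\mid X=x,A=a)$.

**Confusion matrices.** A classifier $h:\mathcal X\times[M]\to\Delta_n$ predicts $\hat Y\sim h(X,A)$. Its confusion matrix in group $a$ is
$$C^a_{ij}[h]=P(Y=i,\hat Y=j\mid A=a).$$
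This matrix lies in $\mathcal K_a=\{C\ge0:C\mathbf 1=q^a\}$. We write $\|\cdot\|$ for the entrywise $\ell_1$ norm. For a tuple $\mathbf C=(C^1,\dots,C^M)$ we put $\|\mathbf C\|=\max_a\|C^a\|$.

**Parity criteria.** A matrix $C\in\mathcal K_a$ has prediction rates $p=C^\top\mathbf 1$ and class-conditional rates $R=\operatorname{diag}(q^a)^{-1}C$. A *linear parity criterion* is a linear map $\Lambda:\mathbb R^n\times\mathbb R^{n\times n}\to\mathbb R^k$, with $k\ge1$. It defines the statistics $\Phi_a(C)=\Lambda(p,R)$ and the disparity
$$\operatorname{dis}(\mathbf C)=\max_{a,a'}\|\Phi_a(C^a)-\Phi_{a'}(C^{a'})\|_\infty .$$
We write $\operatorname{dis}(h)$ for $\operatorname{dis}(\mathbf C[h])$.

We always assume that the criterion is *irredundant*: in no group is one statistic an affine function of the others. Equivalently, each $\Phi_a(\mathcal K_a)$ has nonempty interior. For example, demographic parity is written using $p_1,\dots,p_{n-1}$.

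Constants, including those in asymptotic notation, depend only on $n$, $M$, the proportions and $\Lambda$. The constants $c$ and $\kappa$ may change between statements.

**Relabelings.** A relabeling consists of row-stochastic matrices $T^1,\dots,T^M$. In group $a$ it replaces prediction $j$ by $l$ with probability $T^a_{jl}$, which sends $C^a$ to $C^aT^a$. Its *cost* is $\max_a\|C^aT^a-C^a\|$.

## 3 Repairing an Almost Fair Classifier

### 3.1 The exponent of a criterion

Let $W=\{w\in\mathbb R^n:\mathbf 1^\top w=0\}$. Let $\mathcal E$ be the space of $n\times n$ matrices with zero row and column sums. Every $C\in\mathcal K_a$ splits as
$$C=q^ap^\top+E,\qquad E\in\mathcal E .$$
The first term is the confusion matrix of a classifier that ignores $X$. We call $E$ the *informative part*. Correspondingly,
$$\Phi_a(C)=Fp+G_a(E),\qquad Fp=\Lambda(p,\mathbf 1p^\top),\quad G_a(E)=\Lambda\big(0,\operatorname{diag}(q^a)^{-1}E\big).$$

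Changing the prediction rates alone moves the statistics within $FW$. Put
$$Z=(FW)^\perp\subseteq\mathbb R^k,\qquad r=\dim Z,\qquad S_a=P_ZG_a,$$
where $P_Z$ is the orthogonal projection. We call $S_a(E)$ the *skill*. By irredundancy, $S_a$ maps $\mathcal E$ onto $Z$.

Each $z\in Z$ defines a bilinear form on $W$:
$$\beta_{a,z}(v,w)=\langle z,S_a(vw^\top)\rangle .$$
Since $S_a$ is onto and the matrices $vw^\top$ span $\mathcal E$, this form is nonzero when $z\ne0$.

The criterion is **regular** if $\beta_{a,z}$ is nondegenerate for every group $a$ and every $z\ne0$. This is automatic when $r=0$ or $n=2$. Define
$$
\alpha=\begin{cases}
1 & \text{if } r=0\text{ or }n=2,\\
1/2 & \text{if regular, } n\ge3,\ r\ge1,\text{ and }(r=1\text{ or }M=2),\\
1/3 & \text{if regular, } r\ge2\text{ and }M\ge3,\\
0 & \text{if not regular.}
\end{cases}
$$

**Theorem 1 (Repair Bound).** *There is a constant $\kappa$ such that, for every $D\in\mathcal D$ and every classifier $h$, some relabeling of cost at most $\kappa\operatorname{dis}(h)^\alpha$ makes the disparity zero.*

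Given $\mathbf C[h]$, the cheapest such relabeling can be found by linear programming. The next theorem shows that replacing $h$ by an arbitrary classifier does no better in the worst case.

**Theorem 2 (Matching Lower Bound).** *There are constants $c,\epsilon_0>0$ and $\kappa>1$ with the following property. For every $\epsilon\in(0,\epsilon_0]$ there are $D\in\mathcal D$ with $|\mathcal X|=n$ and a classifier $h$ with $\operatorname{dis}(h)\le\kappa\epsilon$, such that every classifier $g$ with $\operatorname{dis}(g)\le\epsilon$ satisfies*
$$\|\mathbf C[g]-\mathbf C[h]\|\ge c\,\epsilon^\alpha .$$

The exponents arise as follows. Suppose a group has an informative part of size $s$. Under a regular criterion, it can correct a skill discrepancy $d$ at cost $O(d/s)$, or discard its information at cost $s$. Balancing these gives a square root. With three groups the effect can compound. Two groups whose skills differ by $\delta^3$ may be able to agree cheaply only by giving up a skill of size $\delta^2$. A third group must then follow them, at cost $\delta$.

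### 3.2 Examples

The table gives exponents for $n\ge3$. They hold for all positive proportions and are verified in Appendix A.3.

| Criterion | Statistics | $r$ | $\alpha$ |
|---|---|---|---|
| Demographic parity | $p_j$, $j<n$ | $0$ | $1$ |
| Equal opportunity on some classes | $R_{jj}$, $j\in J\subsetneq[n]$ | $0$ | $1$ |
| Equal opportunity on all classes | $R_{jj}$, $j\in[n]$ | $1$ | $1/2$ |
| Equal balanced accuracy | $\sum_jR_{jj}$ | $1$ | $1/2$ |
| Demographic parity and one recall | $p_j$, $j<n$, and $R_{11}$ | $1$ | $0$ |
| Equalized odds | $R_{ij}$, $j<n$ | $(n-1)^2$ | $0$ |
| Two cyclic diagonals, $n$ odd, $M\ge3$ | $\sum_jR_{jj}$, $\sum_jR_{j,j+1}$ (indices mod $n$) | $2$ | $1/3$ |
| Two cyclic diagonals, $n$ even | the same | $2$ | $0$ |

The next two examples show the effect with standard losses.

**Example 1 (Equalized odds, 0–1 loss).** Take $n\ge3$ equally likely classes and $M=n-1$ groups. If $Y<n$, let $X=Y$. If $Y=n$ and the group is $a$, let $X=a$ with probability $\epsilon$ and $X=n-1$ otherwise. Predicting $X$ has accuracy $1-1/n$ and disparity at most $\epsilon$.

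Exact equalized odds on the first $n-1$ classes forces all groups to use the same rule $g$. On the last class it forces $\epsilon g(a)+(1-\epsilon)g(n-1)=g(n-1)$ for every $a$. So for every $\epsilon>0$, each exactly fair classifier is constant and has accuracy $1/n$.

**Example 2 (Equal opportunity, loss $|Y-\hat Y|$).** Take three classes and two groups of equal size, both with class proportions $(\frac12,\frac14,\frac14)$. In group 2, $X$ is constant. In group 1, $X\in\{+,-\}$ and
$$P(X=+\mid Y=i)=\tfrac12+u_i,\qquad u=(\delta,\ \delta-32\delta^2,\ -3\delta+32\delta^2),\qquad 0<\delta\le\tfrac1{32}.$$
For a rule $h$ in group 1, put $p=(h(+)+h(-))/2$ and $w=h(+)-h(-)$. Then $R=\mathbf 1p^\top+uw^\top$, and the loss in that group is
$$\tfrac34+\tfrac12p_3-\delta w_1+(\tfrac32\delta-16\delta^2)w_3 .$$
Predict $1$ on $+$ and $2$ on $-$, and use the distribution $(\frac12+\delta,\frac12-\delta,0)$ in group 2. The disparity is $\epsilon=32\delta^2$ and the overall loss is $\frac34-\sqrt{\epsilon/128}$.

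In group 2, the recalls always sum to one and the loss is at least $\frac34$. Exact fairness therefore requires $u^\top w=0$, that is, $\delta w_1=(\frac18-2\delta)w_3$. Since $p_3\ge|w_3|/2$, the loss in group 1 is then at least $\frac34+\frac14|w_3|-\frac18|w_3|$. So every exactly fair classifier has loss at least $\frac34$.

### 3.3 How many statistics can be equalized stably?

For $N=2^{4i+j}m$ with $m$ odd and $0\le j\le3$, the Radon–Hurwitz number is $\operatorname{RH}(N)=8i+2^j$.

**Theorem 3 (Size of Regular Criteria).** *If $\alpha>0$, then $r\le\operatorname{RH}(n-1)$ and $k\le n-1+\operatorname{RH}(n-1)$. For all $n$, $M$ and positive proportions, some regular criterion attains both bounds.*

For even $n$ the limit is $k=n$, which equal opportunity attains. The exponent $\frac13$ can occur only for odd $n$.

## 4 Multipliers and Plug-in Regret

Let $\Psi$ be the set of convex losses on $\prod_a\mathcal K_a$ that are 1-Lipschitz for $\|\cdot\|$. For $\psi\in\Psi$ and $D\in\mathcal D$, define
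$$V(\epsilon)=\inf\{\psi(\mathbf C[h]):\operatorname{dis}(h)\le\epsilon\}.$$
The Lagrangian of this problem is
$$\mathcal L(\mathbf C,\lambda)=\psi(\mathbf C)+\sum_{a\ne a'}\sum_{l=1}^k\lambda_{aa'l}\big(\Phi_a(C^a)_l-\Phi_{a'}(C^{a'})_l-\epsilon\big).$$
A multiplier $\lambda\ge0$ is *optimal* if $\inf_h\mathcal L(\mathbf C[h],\lambda)=V(\epsilon)$. For $\epsilon>0$ one exists by Slater's condition, since constant classifiers have zero disparity.

**Theorem 4 (Distribution-Free Multiplier Bound).** *For all $D\in\mathcal D$, $\psi\in\Psi$ and $\epsilon>0$, every optimal multiplier has $\|\lambda\|\le\kappa\epsilon^{\alpha-1}$. For every sufficiently small $\epsilon>0$, there are $D\in\mathcal D$ and a linear $\psi\in\Psi$ for which every optimal multiplier has $\|\lambda\|\ge c\,\epsilon^{\alpha-1}$.*

Thus the smallest $B$ that meets COCO's hypothesis for all such losses and distributions has order $\epsilon^{\alpha-1}$.

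We next show that the resulting amplification of model error affects every post-processing method that respects the tolerance. Given $\hat\eta:\mathcal X\times[M]\to\Delta_n$, define $\hat V(\epsilon)$ like $V(\epsilon)$, but allow only classifiers that are functions of $(\hat\eta(x,a),a)$. These include all mixtures of plug-in classifiers. Loss and disparity are still evaluated under $D$, so this models post-processing with unlimited labeled data. Put
$$\operatorname{Reg}(\epsilon,\rho)=\sup\big\{\hat V(\epsilon)-V(\epsilon):\ D\in\mathcal D,\ \psi\in\Psi,\ \mathbb E\|\hat\eta(X,A)-\eta(X,A)\|\le\rho\big\}.$$

**Theorem 5 (Regret of Fair Post-processing).** *For $\epsilon\ge0$ and $\rho>0$ with $\epsilon+\rho$ sufficiently small,*
$$\operatorname{Reg}(\epsilon,\rho)=\Theta\big(\rho\,(\epsilon+\rho)^{\alpha-1}\big).$$

Under exact fairness the worst-case regret is $\Theta(\rho^\alpha)$. With three or more classes, it is $\Theta(\sqrt\rho)$ for equal opportunity on all classes. For equalized odds it does not tend to zero.

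## 5 Conclusion

For irredundant linear parity criteria, one exponent governs the cost of exact fairness, the size of the multipliers and the sensitivity of post-processing. The lower bounds are worst-case statements. The distribution and the linear loss that witness them may depend on the tolerance and the model error, and that loss may weight errors differently across groups. We have not optimized the dependence of the constants on $n$ or on the proportions. Nonlinear criteria such as predictive parity, and classifiers that do not observe the group, are outside the classification.

# Appendix

## A Proofs

We write $|\cdot|$ for the Euclidean norm on $\mathbb R^k$ and $x_a=S_a(E^a)$ for the skill of group $a$. Since $P_ZFp$ is the same for all $p\in\Delta_n$,
$$x_a-x_{a'}=P_Z\big(\Phi_a(C^a)-\Phi_{a'}(C^{a'})\big),\qquad |x_a-x_{a'}|\le\sqrt k\,\operatorname{dis}(\mathbf C).\tag{1}$$
For $C,C'\in\mathcal K_a$, the definitions give
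$$\|p-p'\|\le\|C-C'\|,\qquad \|E-E'\|\le2\|C-C'\|.\tag{2}$$
A stochastic matrix $T$ sends $(p,E)$ to $(T^\top p,ET)$. Products and convex combinations of relabelings are relabelings. The disparity is a bounded, convex, Lipschitz function of $\mathbf C$.

### A.1 Proof of Theorem 1

**Theorem (Repair Bound, restated).** *Every tuple $\mathbf C$ can be relabeled to zero disparity at cost $O(\operatorname{dis}(\mathbf C)^\alpha)$.*

The first lemma reduces the problem to equalizing skills. The second provides two ways of changing them.

**Lemma 6.** *If $x_1=\dots=x_M$, a relabeling of cost $O(\operatorname{dis}(\mathbf C))$ makes the disparity zero.*

*Proof.* Assume $\operatorname{dis}(\mathbf C)>0$. By (1), the vector $\Phi_1(C^1)-\Phi_a(C^a)$ lies in $FW$. Write it as $Fw_a$ with $w_a\in W$ and $\|w_a\|\le\kappa\operatorname{dis}(\mathbf C)$. Set
$$t=\min\{1,n\kappa\operatorname{dis}(\mathbf C)\},\qquad \nu_a=\frac{\mathbf 1}n+\frac{1-t}{t}\,w_a\in\Delta_n .$$
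The relabeling $T^a=(1-t)I+t\mathbf 1\nu_a^\top$ costs at most $2t$. It gives every group the statistics $(1-t)\Phi_1(C^1)+tF\mathbf 1/n$. ∎

**Lemma 7.** *Let the criterion be regular with $r\ge1$. There is $c_1>0$ such that the following holds for every $C\in\mathcal K_a$, with skill $x$ and $s=\|E\|$, and every $t\in[0,1]$.*

1. *A relabeling of cost $ts$ changes the skill to $(1-t)x$.*
2. *For every $y\in Z$ with $|y|\le c_1ts$, a relabeling of cost at most $2t$ changes the skill to $(1-t)x+y$.*

*Proof.* For part 1, the matrix $T=(1-t)I+t\mathbf 1p^\top$ gives $CT=C-tE$.

For part 2, let $v\in W$ be nonzero. The map $w\mapsto S_a(vw^\top)$ sends $W$ onto $Z$, because a nonzero $z$ orthogonal to its image would make $\beta_{a,z}$ degenerate. By compactness of the unit sphere of $W$, this map has a right inverse of norm $O(1/\|v\|)$.

Choose a column $v=Ee_j$ with $\|v\|\ge s/n$. If $ts=0$, then $y=0$ and we take $w=0$. Otherwise choose $w\in W$ with $S_a(vw^\top)=y/t$ and $\|w\|=O(|y|/(ts))$. For small enough $c_1$ we have $\|w\|\le1/n$, so
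$$T=(1-t)I+t\big(\mathbf 1\mathbf 1^\top/n+e_jw^\top\big)$$
is stochastic. It costs at most $2t$, and $ET=(1-t)E+tvw^\top$. ∎

*Proof of Theorem 1.* Predicting uniformly at random is exactly fair and costs at most $2$. This settles $\alpha=0$. Lemma 6 settles $r=0$.

In the remaining cases put $d=\max_{a,a'}|x_a-x_{a'}|$ and $s_a=\|E^a\|$. By the same two arguments and (1), we may assume $0<d\le1$. It suffices to equalize the skills at cost $O(d^\alpha)$. The disparity afterwards is $O(\operatorname{dis}(\mathbf C)^\alpha)$, and Lemma 6 finishes the repair.

**Case $r=1$.** Identify $Z$ with $\mathbb R$, and let $x^*$ be the point of $[\min_ax_a,\max_ax_a]$ nearest to zero. Then $x^*$ lies between $0$ and $x_a$, and $|x_a-x^*|\le d$. If $x_a\ne x^*$, Lemma 7(1) moves $x_a$ to $x^*$ at cost
$$s_a\,|x_a-x^*|/|x_a|\le s_a .$$

If $n=2$, then $\mathcal E$ is a line on which $S_a$ is nonzero. Hence $s_a=O(|x_a|)$ and the cost is $O(d)$.

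If $n\ge3$, use this move when $s_a\le\sqrt d/c_1$. Otherwise suppose, by symmetry, that $x_a>0$. Apply Lemma 7(2) with $t=d/(c_1s_a)<\sqrt d$ and $y=-d$. The new skill is at most $x_a-d\le x^*$. A convex combination with the identity therefore reaches $x^*$ exactly, at cost at most $2\sqrt d$.

**Case $r\ge2$.** Order the groups so that $s_1\le\dots\le s_M$. There are two options.

*Alignment.* If $s_2>0$, apply Lemma 7(2) in all groups, with $t=\min\{1,d/(c_1s_2)\}$ and $y_a=(1-t)(x_1-x_a)$. Every skill becomes $(1-t)x_1$, at cost $O(d/s_2)$.

*Cancellation.* Group $a$ can reach zero skill at cost $s_a$ by Lemma 7(1). If $s_a>0$, it can also do so at cost $O(|x_a|/s_a)$, using Lemma 7(2) with $t=\min\{1,|x_a|/(c_1s_a)\}$ and $y=-(1-t)x_a$. The smaller of the two costs is $O(\sqrt{|x_a|})$.

For $M=2$, align if $s_2\ge\sqrt d$. Otherwise cancel both skills at cost at most $s_2$. The cost is $O(\sqrt d)$ either way.

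For $M\ge3$, align if $s_1\ge d^{2/3}$, at cost $O(d^{1/3})$. Otherwise $|x_a|\le|x_1|+d=O(d^{2/3})$ for all $a$, and cancellation costs $O(d^{1/3})$. ∎

### A.2 Proof of Theorem 2

**Theorem (Matching Lower Bound, restated).** *For small $\epsilon$, there is a distribution on $n$ instances and a classifier of disparity $O(\epsilon)$ at distance $\Omega(\epsilon^\alpha)$ from all classifiers of disparity at most $\epsilon$.*

Any tuple $\mathbf C\in\prod_a\mathcal K_a$ defines a distribution with $\mathcal X=[n]$, by
$$P(Y=i,X=j\mid A=a)=C^a_{ij}.$$
The classifier $h$ that predicts $X$ has $\mathbf C[h]=\mathbf C$, and every classifier $g$ is a relabeling $(T^a)$ of $h$. So it suffices to construct tuples. We write $\tilde E^a=E^aT^a$ and $\tilde x_a=S_a(\tilde E^a)$ for the informative parts and skills of $g$.

**Lemma 8.** *There is a constant $b>0$ with the following property. Let $p\in\Delta_n$ and $E^1,\dots,E^M\in\mathcal E$ satisfy $b\|E^a\|\le\min_jp_j$ for all $a$. Then some tuple $\mathbf C$ has these informative parts, has prediction rates with $\|p^a-p\|\le b\|E^a\|$, and satisfies*
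$$\operatorname{dis}(\mathbf C)\le\max_{a,a'}|x_a-x_{a'}| .$$

*Proof.* The vector $G_a(E^a)-S_a(E^a)$ lies in $FW$. Write it as $Fw^a$ with $w^a\in W$ and $\|w^a\|\le\kappa\|E^a\|$. Put
$$p^a=p-w^a,\qquad C^a=q^a(p^a)^\top+E^a .$$
With $b=\kappa+1/\min_{a,i}q^a_i$, all entries of $C^a$ are nonnegative. Moreover $\Phi_a(C^a)=Fp+x_a$. ∎

The next lemma builds informative parts whose skill in a given direction is hard to remove, unless prediction $1$ is often relabeled.

**Lemma 9.** *Let the criterion be regular, with $n\ge3$ and $r\ge1$. Fix a group $a$, a unit vector $z\in Z$, and $y\in Z$ orthogonal to $z$. There are $E_0,E_1\in\mathcal E$ with $S_a(E_0)=y$, and a number $\mu\ge1$, with the following property. For every $\theta\in[0,1]$, the matrix $E=E_0+\theta E_1$ satisfies $1/\mu\le\|E\|\le\mu$, and for every stochastic $T$,*
$$\langle z,S_a(ET)\rangle\ \ge\ \frac\theta\mu\,\|ET\|-\mu\,(1-T_{11}).\tag{3}$$

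*Proof.* The indices $i,j,l$ run over $2,\dots,n$. The vectors $w_j=e_j-e_1$ form a basis of $W$. By regularity there is a basis $(u_i)$ of $W$ with $\beta_{a,z}(u_i,w_j)=\mathbb 1[i=j]$. The map
$$H\mapsto E(H)=\sum_{i,j}H_{ij}\,u_iw_j^\top$$
is an isomorphism from $(n-1)\times(n-1)$ matrices onto $\mathcal E$, and $\langle z,S_a(E(H))\rangle=\operatorname{tr}H$.

The vectors $y_{ij}=S_a(u_iw_j^\top)$ with $i\ne j$ lie in $Z\cap z^\perp$. We claim that their nonnegative combinations fill this subspace.

Suppose $z'\in Z$ has $\langle z',y_{ij}\rangle\ge0$ for all $i\ne j$. Then the matrix $N=(\beta_{a,z'}(u_i,w_j))_{ij}$ has nonnegative off-diagonal entries. Adding a multiple of the identity makes it nonnegative, so by the Perron–Frobenius theorem $N$ has a real eigenvalue $\zeta$. The singular matrix $N-\zeta I$ represents $\beta_{a,z'-\zeta z}$. Regularity forces $z'=\zeta z$. Thus the dual cone of the $y_{ij}$ in $Z$ is the line $\mathbb Rz$, and the claim follows from Farkas' lemma.

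Write $y-y_{23}$ as a nonnegative combination of the $y_{ij}$, and add $y_{23}$ back. This gives a nonnegative matrix $H^0$ with $H^0_{23}\ge1$ and $S_a(E(H^0))=y$. Let $J$ be the all-ones matrix, and set $E_0=E(H^0)$ and $E_1=E(J)$.

The entries of $H=H^0+\theta J$ are at least $\theta$ and are bounded uniformly in $\theta$. Also $H_{23}\ge1$. This gives both bounds on $\|E\|$.

For stochastic $T$ we have $T^\top w_j=\sum_l(T_{jl}-T_{1l})w_l$. Hence $ET=E(H')$, where
$$H'_{il}=\sum_jH_{ij}(T_{jl}-T_{1l}).$$
Put $\sigma=\sum_{j,l}T_{jl}$ and $\tau=\sum_lT_{1l}=1-T_{11}$. Then
$$\operatorname{tr}H'\ge\theta\sigma-O(\tau),\qquad \|ET\|=O(\sigma+\tau),$$
with constants independent of $\theta$ and $T$. Eliminating $\sigma$ proves (3). ∎

*Proof of Theorem 2.* We treat each exponent in turn.

**Exponent $1$.** By irredundancy, some tuple has positive disparity. Mixing it with the tuple of the uniform random classifier gives disparity exactly $2\epsilon$, for small $\epsilon$. The claim follows because the disparity is Lipschitz.

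**A construction shared by exponents $\frac12$ and $\frac13$.** Apply Lemma 9 to group 1, with any unit $z$ and $y=0$, to obtain $E_0,E_1,\mu$. For a constant $K_1$ chosen below, set
$$E^1=\delta(E_0+K_1\delta E_1),\qquad\text{so that}\quad x_1=\delta^2f,\quad f=K_1S_1(E_1).$$
The other groups will receive informative parts of norm $O(\delta^2)$. The parameter $\delta$ is taken small after all constants have been fixed.

All informative parts then have norm at most $\mu\delta$. Apply Lemma 8 with
$$p=e_1+b\mu\delta\sum_{j\ge2}(e_j-e_1).$$
The resulting tuple $\mathbf C$ has $1-p^a_1\le nb\mu\delta\le\frac12$ in every group.

Call $g$ *close* if $\|\mathbf C[g]-\mathbf C\|\le\delta/(4\mu)$. In group $a$, a close classifier predicts a label other than $1$ with probability at most $nb\mu\delta+\delta$. This probability is also at least $p^a_1(1-T^a_{11})$. Therefore
$$1-T^a_{11}\le\kappa_1\delta\quad\text{for all }a,\qquad \kappa_1=2(nb\mu+1).\tag{4}$$

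By (2), a close classifier has $\|\tilde E^1\|\ge\delta/(2\mu)$. Choose $K_1=2\mu^2(\mu\kappa_1+1)$. Multiplying (3) by $\delta$, with $\theta=K_1\delta$, gives
$$\langle z,\tilde x_1\rangle\ge\Big(\frac{K_1}{2\mu^2}-\mu\kappa_1\Big)\delta^2=\delta^2.\tag{5}$$

**Exponent $\frac12$.** Set $E^a=0$ for $a\ge2$. Then $\operatorname{dis}(\mathbf C)=O(\delta^2)$, and $\tilde x_2=0$ for every $g$. By (1) and (5), every close classifier has disparity at least $\delta^2/\sqrt k$. Choose $\delta$ so that $\epsilon=\delta^2/(2\sqrt k)$.

**Exponent $\frac13$.** Since $r\ge2$, there is a unit vector $z'\in Z$ orthogonal to $f$. Apply Lemma 9 with $y=f$, to group 2 with direction $z'$ and to group 3 with direction $-z'$. Denote the matrices obtained by $E^a_0,E^a_1$, and let $\mu'$ be the larger of the two constants. Set
$$E^a=\delta^2(E^a_0+K_2\delta E^a_1),\qquad a=2,3,$$
where $K_2$ is chosen below. For $a\ge4$, let $E^a$ be $\delta^2$ times a fixed preimage of $f$ under $S_a$. Every skill is $\delta^2f+O(\delta^3)$, so $\operatorname{dis}(\mathbf C)=O(\delta^3)$.

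Suppose that $g$ is close and $\operatorname{dis}(g)\le\delta^3$. By (1) and (5), $|\tilde x_2|\ge\delta^2/2$ for small $\delta$. Hence $\|\tilde E^2\|\ge c_2\delta^2$, where $c_2>0$ depends only on $S_2$. Multiplying (3) by $\delta^2$ and using (4), we obtain
$$\langle z',\tilde x_2\rangle\ge\Big(\frac{K_2c_2}{\mu'}-\mu'\kappa_1\Big)\delta^3,\qquad \langle-z',\tilde x_3\rangle\ge-\mu'\kappa_1\delta^3 .$$
By (1), the left sides sum to at most $\sqrt k\,\delta^3$. None of $c_2,\mu',\kappa_1$ depends on $K_2$, so a large enough $K_2$ gives a contradiction. Take $\delta=\epsilon^{1/3}$.

**Exponent $0$.** Here $n\ge3$. After renumbering the groups, we can find a unit $z\in Z$ and $v^1,v^2,w\in W$, with $v^1\ne0$ and $w\ne0$, such that
$$\beta_{1,z}(v^1,\cdot)=\beta_{2,z}(v^2,\cdot)=0,\qquad S_1(v^1w^\top)=S_2(v^2w^\top).\tag{6}$$
There are two cases.

- If $r\le n-1$, let $\beta_{1,z}$ be degenerate and take a nonzero $v^1$ in its left kernel. The map $w\mapsto S_1(v^1w^\top)$ sends $W$ into $Z\cap z^\perp$, which has dimension at most $n-2$. Take a nonzero $w$ in its kernel, and $v^2=0$.
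- If $r\ge n$, take $u\ne0$ orthogonal to $q^1$ and $q^2$, and put $v^a=\operatorname{diag}(q^a)u$. Both maps $w\mapsto S_a(v^aw^\top)$ equal $w\mapsto P_Z\Lambda(0,uw^\top)$. Their image has dimension at most $n-1<r$. Take $z$ orthogonal to this image, and any $w\ne0$.

Scale $w$ so that its positive part $w^+$ is a probability vector. Since $\beta_{1,z}\ne0$, there is $v'\in W$ with $\ell=\beta_{1,z}(v',\cdot)\ne0$. Choose a strictly positive $p\in\Delta_n$ such that $w'=p-w^+$ has $\ell(w')\ne0$. Rescale $v'$ so that $\ell(w')=1$.

For small $\delta$ and $\epsilon\le\delta^2$, set
$$E^1=\delta v^1w^\top+4\sqrt k\,\epsilon\,v'w'^\top,\qquad E^2=\delta v^2w^\top .$$
For $a\ge3$, let $E^a$ be $\delta$ times a fixed preimage of $S_1(v^1w^\top)$ under $S_a$. Lemma 8 gives a tuple with $\operatorname{dis}(\mathbf C)=O(\epsilon)$ and $\|p^1-p\|=O(\delta)$.

Suppose that $\|\mathbf C[g]-\mathbf C\|\le\delta^2$, and write $T=T^1$. The map $T^\top$ does not increase $\ell_1$ norms, and the second term of $E^1$ has norm $O(\delta^2)$. So the two inequalities in (2) give
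$$\|T^\top p-p\|=O(\delta),\qquad \|T^\top w-w\|=O(\delta).$$
Entrywise, $T^\top w^+\ge(T^\top w)^+$. Since $w^+$ and $T^\top w^+$ are both probability vectors,
$$\|T^\top w^+-w^+\|=2\|(w^+-T^\top w^+)^+\|\le2\|w-T^\top w\|=O(\delta).$$
Thus $\|T^\top w'-w'\|=O(\delta)$, with a constant independent of $\delta$ and $\epsilon$.

Fix $\delta$ so small that this implies $\ell(T^\top w')\ge\frac12$. By (6),
$$\langle z,\tilde x_1\rangle=4\sqrt k\,\epsilon\,\ell(T^\top w')\ge2\sqrt k\,\epsilon,\qquad \langle z,\tilde x_2\rangle=0 .$$
By (1), $\operatorname{dis}(g)\ge2\epsilon$. Every classifier with disparity at most $\epsilon$ is therefore farther from $\mathbf C$ than the constant $\delta^2$. ∎

### A.3 Proof of Theorem 3 and Verification of the Table

**Theorem (Size of Regular Criteria, restated).** *Regular criteria have $r\le\operatorname{RH}(n-1)$ and $k\le n-1+\operatorname{RH}(n-1)$, and both bounds are attained.*

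We use the theorem of Adams, Lax and Phillips [1]: the largest dimension of a linear space of real $N\times N$ matrices whose nonzero elements are all invertible is $\operatorname{RH}(N)$.

**Lemma 10.** *For a linear map $L:W\to W$, the form $(v,w)\mapsto v^\top\operatorname{diag}(q^a)^{-1}Lw$ on $W$ has the same rank as $L$.*

*Proof.* The form $v^\top\operatorname{diag}(q^a)^{-1}v'$ is an inner product on $W$. ∎

*Proof of Theorem 3.* If $\alpha>0$, the criterion is regular. The forms $\beta_{1,z}$ then make up an $r$-dimensional space whose nonzero elements are nondegenerate. Hence $r\le\operatorname{RH}(n-1)$. Also $k=\dim FW+r\le n-1+r$.

Conversely, take $L_1,\dots,L_{\operatorname{RH}(n-1)}\in\mathcal E$ whose nontrivial linear combinations are all invertible on $W$. Use the statistics $p_1,\dots,p_{n-1}$ and $\langle L_l,R\rangle$. The latter vanish when $R=\mathbf 1p^\top$, so $Z$ consists of their coordinates. By Lemma 10, every $\beta_{a,z}$ with $z\ne0$ is nondegenerate. In particular each $S_a$ is onto, so the criterion is irredundant as well as regular. ∎

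**The table.**

- For demographic parity, and for a proper subset of the recalls, $FW=\mathbb R^k$. So $r=0$.
- For all recalls, and for balanced accuracy, $r=1$. The form is a nonzero multiple of $\sum_jv_jw_j/q^a_j$, which is nondegenerate.
- For demographic parity with $R_{11}$, the skill is proportional to $R_{11}-p_1$. The form is a multiple of $v_1w_1$, which has rank $1<n-1$.
- For equalized odds, $r=n(n-1)-(n-1)=(n-1)^2$. This exceeds $\operatorname{RH}(n-1)$, so the criterion is not regular.
- For two cyclic diagonals, $FW=0$. Lemma 10 applies with $L=z_1I+z_2Q$, where $Q$ is the cyclic shift on $W$. The eigenvalues of $Q$ are the $n$th roots of unity other than $1$. So $L\ne0$ for all $z\ne0$, and $L$ is invertible for all real $z\ne0$ exactly when $n$ is odd.

### A.4 Proof of Theorem 4

**Theorem (Distribution-Free Multiplier Bound, restated).** *Optimal multipliers have norm $O(\epsilon^{\alpha-1})$, and for small $\epsilon$ this order is necessary for some distribution and linear loss.*

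**Lemma 11.** *There are $c>0$ and $\kappa>1$ such that, for every small $\epsilon>0$, some $D\in\mathcal D$ with finite $\mathcal X$ and some linear $\psi\in\Psi$ satisfy $V(\epsilon)-V(\kappa\epsilon)\ge c\epsilon^\alpha$.*

*Proof.* Take $D$ and $h$ from Theorem 2. The set $\{\mathbf C[g]:\operatorname{dis}(g)\le\epsilon\}$ is nonempty, compact and convex, and lies at distance at least $c\epsilon^\alpha$ from $\mathbf C[h]$. By separation, some linear $\psi$ of dual norm one is at least $\psi(\mathbf C[h])+c\epsilon^\alpha$ on this set. Finally, $V(\kappa\epsilon)\le\psi(\mathbf C[h])$. ∎

*Proof of Theorem 4.* Let $\lambda$ be optimal at tolerance $\epsilon$. Any $h$ with $\operatorname{dis}(h)\le t$ satisfies
$$V(\epsilon)\le\mathcal L(\mathbf C[h],\lambda)\le\psi(\mathbf C[h])+(t-\epsilon)\|\lambda\| .$$
Therefore
$$V(\epsilon)\le V(t)+(t-\epsilon)\|\lambda\|\qquad\text{for all }t\ge0.\tag{7}$$
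Theorem 1 gives $V(0)-V(\epsilon)=O(\epsilon^\alpha)$, so (7) with $t=0$ proves the upper bound. For the instance of Lemma 11, (7) with $t=\kappa\epsilon$ gives $(\kappa-1)\epsilon\|\lambda\|\ge c\epsilon^\alpha$. ∎

### A.5 Proof of Theorem 5

**Theorem (Regret of Fair Post-processing, restated).** *For $\epsilon\ge0$, $\rho>0$ and small $\epsilon+\rho$, $\operatorname{Reg}(\epsilon,\rho)=\Theta(\rho(\epsilon+\rho)^{\alpha-1})$.*

*Proof.* **Upper bound.** Let $\operatorname{dis}(h)\le\epsilon$, and define
$$h'=\mathbb E[h(X,A)\mid\hat\eta(X,A),A].$$
Since $\mathbb E[\hat\eta\,(h-h')^\top\mid A]=0$,
$$C^a[h]-C^a[h']=\mathbb E[(\eta-\hat\eta)(h-h')^\top\mid A=a].$$
This matrix has norm at most $2\rho/\pi_a$. Hence $\operatorname{dis}(h')\le t:=\epsilon+\kappa\rho$ for a constant $\kappa\ge1$.

By Theorem 1, $h'$ has an exactly fair relabeling $h''$ of cost $O(t^\alpha)$. The mixture
$$\frac\epsilon t\,h'+\frac{\kappa\rho}t\,h''$$
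depends only on $(\hat\eta,A)$ and has disparity at most $\epsilon$. Its confusion matrices are within $O(\rho+\rho t^{\alpha-1})$ of those of $h$. For $\epsilon+\rho\le1$, this is $O(\rho(\epsilon+\rho)^{\alpha-1})$.

**Construction for the lower bounds.** Start from a distribution $D_0$ with value function $V_0$, and put $\tau=\rho/2$. Form $D$ by adding a feature that reveals $Y$ with probability $\tau$ and is blank otherwise, according to an independent coin. Let $\hat\eta$ be the class probability function of $D_0$.

Then $\mathbb E\|\hat\eta-\eta\|\le2\tau=\rho$. Post-processors of $\hat\eta$ ignore the new feature, so $\hat V(\epsilon)\ge V_0(\epsilon)$. Unrestricted classifiers under $D$ can realize
$$(1-\tau)\,\mathbf C[h_0]+\tau\,\mathbf C'\tag{8}$$
for any classifier $h_0$ for $D_0$ and any $\mathbf C'\in\prod_a\mathcal K_a$.

**Lower bound for $\alpha<1$.** Put $\theta=\epsilon+\rho$, and take $D_0$ and $\psi$ from Lemma 11 at tolerance $2\theta$. Since $V_0$ is convex,
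$$V_0(t_1)-V_0(t_2)\ge c\,\theta^{\alpha-1}(t_2-t_1)\qquad\text{for }0\le t_1\le t_2\le2\theta.\tag{9}$$

The matrix $q^a\mathbf 1^\top/n$ lies in the relative interior of $\mathcal K_a$. By irredundancy, there is $c_0\in(0,1]$ such that each $\Phi_a(\mathcal K_a)$ contains the $\ell_\infty$ ball of radius $c_0$ around $F\mathbf 1/n$.

Let $t=\epsilon+c_0\tau$, and let $h_0$ attain $V_0(t)$. The vectors $y_a=\Phi_a(C^a[h_0])-\Phi_1(C^1[h_0])$ satisfy $\|y_a\|_\infty\le t$. We can therefore choose $\mathbf C'$ with
$$\Phi_a(C'^a)=F\mathbf 1/n-(1-\tau)\frac{c_0}{t}\,y_a .$$
The tuple (8) then has disparity at most $(1-\tau)(1-c_0\tau/t)\,t\le\epsilon$. Its loss is at most $V_0(t)+2\tau$. By (9),
$$\hat V(\epsilon)-V(\epsilon)\ge\big(c\,c_0\,\theta^{\alpha-1}-2\big)\tau .$$
For small $\theta$, this is $\Omega(\rho\,\theta^{\alpha-1})$.

**Lower bound for $\alpha=1$.** Let $X$ be constant under $D_0$, so that every post-processor has $E^1=0$. Choose a small nonzero $E^1$, and give the other groups informative parts with the same skill. Lemma 8 yields a fixed, exactly fair tuple $\mathbf C'$.

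Let $\psi\in\Psi$ be a linear function of the informative part of group 1, with $\psi(\mathbf C')=-c<0$. Then $\hat V(\epsilon)=0$. With $h_0$ the uniform random classifier, the tuple (8) is exactly fair and has loss $-c\tau$. The regret is therefore at least $c\rho/2$. ∎
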